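\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\E{\mathbb E}\def\R{\mathbb R}\def\tr{\operatorname{tr}}
\def\tO{\tilde O}\def\hY{\hat Y}\def\cC{\mathcal C}\def\cL{\mathcal L}
\def\cT{\mathcal T}\def\cS{\mathcal S}\def\cN{\mathcal N}\def\bG{\mathbf G}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{The Sharp Sampling Threshold for Nuclear Norm\\ Matrix Completion at Logarithmic Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nuclear norm minimization is the standard convex method for completing a low-rank matrix from randomly sampled entries. For an $n\times n$ matrix of rank $r\gtrsim\log n$ with uniformly random singular vectors, the best known guarantee asks for order $nr\log n$ entries, whereas $(6+o(1))nr$ Gaussian measurements suffice. In this paper, we determine the threshold for sampled entries, including its constant, when $r/\log n\to\gamma\in(0,\infty]$ and $r$ is at most polylogarithmic in $n$. The threshold is $\delta_*(\gamma)\,nr$ for an explicit function $\delta_*$. It equals the Gaussian value $6nr$ if and only if $\gamma\ge\gamma_c=2.784\ldots$. Below $\gamma_c$, it is set by the worst row or column together with its neighborhood in the sampling graph. The proof builds a dual certificate by message passing and gives a sharp bound on its spectral norm.
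\end{abstract}

\section{Introduction}

Recovering a matrix from a small fraction of its entries is a basic problem in machine learning, with applications in collaborative filtering, ranking, and localization. When the matrix has low rank, a natural estimator is the completion of smallest nuclear norm. Cand\`es and Recht \cite{CR} showed that this estimator can be exact. Their first example was the \emph{random orthogonal model}, in which the singular vectors are uniformly distributed. After many improvements, the best known sufficient sample size for this model is $O(nr\log n)$ when $r\gtrsim\log n$ \cite{Har,Yan}.

Much more is known if the entries are replaced by Gaussian linear measurements. Recovery then has a sharp threshold, located at $(6+o(1))nr$ for $r=o(n)$ \cite{CR2,DGM,ALMT}. That theory relies on the rotation invariance of the measurements. Donoho, Gavish, and Montanari \cite{DGM} explicitly leave entry sampling aside, and remark that its transition lies at a different location. Two questions remain: (i) where is the threshold for matrix completion, and (ii) when does it agree with the Gaussian one?

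We answer both questions for ranks between $c\log n$ and any fixed power of $\log n$. This range contains the scale $r\asymp\log n$, at which the number of parameters and the fluctuations of the worst row cost comparable numbers of samples. Our analysis shows:
\begin{enumerate}
\item[i)] For $r\ge(2.784\ldots)\log n$, the threshold is $(6+o(1))nr$. No logarithmic factor is needed, and entries are as good as Gaussian measurements.
\item[ii)] For $r\sim\gamma\log n$ with smaller $\gamma$, the threshold is strictly larger and solves an explicit scalar equation. For example, it is about $8.8\,nr$ when $r\sim\log n$.
\end{enumerate}
Both statements are part of Theorem \ref{tm}.

\step{Outline.} Section \ref{sec:rel} reviews related work. Section \ref{sec:an} presents the main lemmas, a heuristic derivation of the threshold, and the theorem. Section \ref{sec:num} evaluates the formula, and Section \ref{sec:con} concludes. The proofs are in Appendix \ref{app}.

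\section{Related Work}\label{sec:rel}

\subsection{Matrix completion}
The bound of \cite{CR} was reduced to nearly linear order in \cite{CT}. The golfing scheme \cite{Gross,Recht} and its refinement \cite{Chen} give $O(\mu nr\log^2n)$ entries for $\mu$-incoherent matrices, and a leave-one-out analysis gives $O(\mu nr\log(\mu r)\log n)$ \cite{DC}. Recently, \cite{Har,Yan} obtained $O(\mu nr\log n)$, which is optimal in the worst case over incoherent matrices. For the random orthogonal model with $r\asymp\log n$, these results require order $n\log^2n$ entries. We show that the correct order is $n\log n$ and find the constant. Our final correction step is a regularized form of golfing, with row norms tracked as in \cite{Chen}.

\subsection{Phase transitions in convex recovery}
For Gaussian measurements, the least squares certificate attains the constant $6$ \cite{CR2}. The full transition curve was identified in \cite{DGM} and established in \cite{ALMT}. We also approximate the least squares certificate, but on a sparse graph, where we compute it by cavity message passing (see \cite{MM}). Our lower bound of $6nr$ uses test vectors from the weighted Alon--Boppana bounds of \cite{ST,CST}.

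\subsection{Random graphs of logarithmic degree}
At degree $\Theta(\log n)$, a single vertex can control an extreme eigenvalue. The Fiedler value is governed by the minimal degree, which is located by matching a Chernoff bound with a pointwise lower bound \cite{KOB,OXXY}. We locate our worst vertex by the same method. For matrices with independent entries, outliers caused by atypical vertices disappear at a critical multiple of $\log n$ \cite{ADK,TY}, and $\gamma_c$ is an analogue of that constant. Our certificate has dependent entries, so those results do not apply to it. We bound its norm by an expansion in a single edge, in the spirit of \cite{KKP}.

\section{Analysis of nuclear norm minimization}\label{sec:an}

Let $M_0=U\Sigma V^T$, where $U,V$ are independent uniformly random $n\times r$ matrices with orthonormal columns and $\Sigma$ is any positive diagonal matrix. Each position belongs to the sample $\Omega$ independently with probability
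\[p=d/n,\qquad d=\delta r,\]
where $\delta$ is a constant. Write $P_\Omega$ for restriction to $\Omega$. We study the program
\begin{equation}\label{eq:nnm}
\min\ \|M\|_*\quad\text{subject to}\quad P_\Omega M=P_\Omega M_0 .
\end{equation}
Throughout, $r/\log n\to\gamma\in(0,\infty]$ and $r\le(\log n)^A$ for a fixed $A$. Logarithms are natural, $\|\cdot\|$ is the spectral norm, and $|\cdot|$ is the Euclidean norm. ``With high probability'' means with probability $1-o(1)$.

\subsection{Dual certificates}
Let $T=\{AV^T+UB^T:A,B\in\R^{n\times r}\}$, with orthogonal projection $P_T$. The following criterion is standard \cite[Section 3]{CR}.

\begin{lem}\label{lem:cert}
If $M_0$ solves \eqref{eq:nnm}, then some $Y$ supported on $\Omega$ has $P_TY=UV^T$ and $\|Y\|\le1$. Conversely, suppose that some $Y$ supported on $\Omega$ has $P_TY=UV^T$ and $\sigma_{r+1}(Y)<1$, and that $P_\Omega$ is injective on $T$. Then $M_0$ is the unique solution.
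\end{lem}

Here $\sigma_{r+1}(Y)<1$ is the usual condition $\|Y-UV^T\|<1$, because $UV^T$ already supplies $r$ singular values equal to one.

Write $U=X(X^TX)^{-1/2}$ and $V=Z(Z^TZ)^{-1/2}$ with $X,Z$ standard Gaussian. Let $G$ be the bipartite graph on $2n$ vertices with edge set $\Omega$. Each vertex $v$ has a neighborhood $N(v)$ and a \emph{mark} $x_v\in\R^r$, namely its row of $X$ or $Z$. We identify a matrix $Y$ with the symmetric matrix $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. Up to an error $O(n^{-1/3})$ when $\|Y\|=O(1)$, the condition $P_TY=UV^T$ reads
\begin{equation}\label{eq:row}
\sum_{w\in N(v)}Y_{vw}x_w=x_v\qquad\text{for every }v .
\end{equation}

\subsection{The worst vertex}
Put $W_N=\sum_{u\in N}x_ux_u^T$ and $W_v=W_{N(v)}$. The least squared norm of a row satisfying \eqref{eq:row} is the \emph{leverage} $x_v^TW_v^{-1}x_v$, taken to be infinite if $W_v$ is singular. For $\ell>1/(\delta-1)$, its large deviations are described by
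\begin{equation}\label{eq:I}
I(\delta,\ell)=\max_{(1+\ell)^{-1/2}<z\le1}\Big\{\delta(1-z)+\tfrac12\log\frac{(1+\ell)z^2-1}{\ell}\Big\}>0 .
\end{equation}
The maximum is attained at $z=\big(1+\sqrt{1+4\delta^2/(1+\ell)}\big)/(2\delta)<1$. Call $N\subseteq N(v)$ \emph{nearly full} if it omits at most $\sqrt r$ neighbors.

\begin{lem}\label{lem:star}
Let $\delta>5$ and $\gamma I(\delta,\ell)>1$. There is $c>0$ such that, with high probability, $x_v^TW_N^{-1}x_v\le\ell$ and $W_N\succeq crI$ for every $v$ and every nearly full $N\subseteq N(v)$.
\end{lem}

On sparse sets of vertices, row norms control the spectral norm.

\begin{lem}\label{lem:or}
Let $Y$ be symmetric with zero diagonal, and let $k$ be a positive integer. Suppose that every $S'\subseteq S$ spans at most $(1+1/k)|S'|$ edges of the support of $Y$. Then, for all positive weights $h_v$ and all $\psi$ supported on $S$,
\[|\langle\psi,Y\psi\rangle|\le\sum_{v\in S}\psi_v^2\Big(\sum_{w\in S}\frac{Y_{vw}^2}{h_w}+\big(1+\tfrac1k\big)h_v\Big).\]
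\end{lem}
\begin{proof}
Take $k$ copies of each edge. By Hall's theorem, they can be oriented with all in-degrees at most $k+1$. For a copy $v\to w$, use $2|Y_{vw}\psi_v\psi_w|\le Y_{vw}^2\psi_v^2/h_w+h_w\psi_w^2$. Sum and divide by $k$.
\end{proof}

\subsection{The bulk of the graph}
The main technical step is a sharp bound for an approximate certificate.

\begin{lem}\label{lem:bulk}
Let $\delta>5$ and $s=1/(\delta-2)$. With high probability, the matrix $Y^0$ of Appendix \ref{app:rule}, which is supported on $\Omega$, satisfies $\|P_TY^0-UV^T\|=o(1)$ and $\|Y^0-UV^T\|\le2\sqrt s+o(1)$.
\end{lem}

Small errors are removed using a few additional samples. For $E\in T$, let $\tn E$ be the maximum of $\|E\|$ and $\sqrt{n/r}$ times the largest row norm of $EV$ or $E^TU$.

\begin{lem}\label{lem:cor}
Let $\delta>6$ satisfy the hypothesis of Lemma \ref{lem:star} for some $\ell$, and fix $\kappa\in(0,1)$. Let $\Omega^*$ be the union of $\Omega$ and an independent sample of rate $\kappa p$. With high probability, $(U,V,\Omega)$ has the following property. For each $E\in T$, with probability $1-o(1)$ over the new sample, uniformly in $E$, some $Y$ supported on $\Omega^*$ satisfies
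\[\|Y\|\le\tn E\log^4r,\qquad\|P_TY-E\|_F\le n^{-10}\tn E .\]
\end{lem}

\subsection{A heuristic estimate of the threshold}
There are $nd$ unknowns and about $2nr$ equations in \eqref{eq:row}, so the least squares solution should have squared row norms $r/(d-2r)=s$. The semicircle law then suggests the condition $2\sqrt s<1$, that is, $\delta>6$.

Now consider a rare vertex of leverage $\ell$. Its neighborhood is a tree. Each other vertex in this tree can solve \eqref{eq:row} at the lower cost $r/(d-r)=1/(\delta-1)$ by using the edges to its children. Eliminating $I-Y$ from the leaves upward gives pivots satisfying $h=1-\frac1{(\delta-1)h}$. The last pivot is $1-\ell/h$, and it must be positive.

\step{Key Estimates.} Recovery should occur exactly when
\begin{equation}\label{eq:key}
\delta>6\qquad\text{and}\qquad\max_v\,x_v^TW_v^{-1}x_v<\ell_c(\delta):=\frac12\Big(1+\sqrt{1-\frac4{\delta-1}}\Big).
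\end{equation}
This reasoning ignores the dependence among the entries of $Y$, and it is not used in the proofs.

\subsection{Asymptotic analysis of the threshold}
Let $\Psi(\delta)=I(\delta,\ell_c(\delta))$. This function is continuous and increases strictly to infinity on $[6,\infty)$, since $I$ increases in both arguments and $\ell_c$ is increasing. Define
\[\delta_*(\gamma)=\min\{\delta\ge6:\gamma\Psi(\delta)\ge1\},\qquad\gamma_c=1/\Psi(6)=2.784\ldots .\]

\begin{thm}\label{tm}
Let $r/\log n\to\gamma\in(0,\infty]$, $r\le(\log n)^A$, and $p=\delta r/n$. If $\delta>\delta_*(\gamma)$, then with high probability $M_0$ is the unique solution of \eqref{eq:nnm}. If $\delta<\delta_*(\gamma)$, then with high probability $M_0$ is not a solution. In particular, the threshold is $6nr$ if and only if $\gamma\ge\gamma_c$.
\end{thm}

\step{Remark.} Recovery is monotone in $\Omega$, and $p\to0$. The same threshold therefore holds for a fixed number of entries drawn with or without replacement.

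\section{Numerical values}\label{sec:num}
The following values are computed from the closed form in \eqref{eq:I}.
\begin{center}
\begin{tabular}{l|ccccc}
$\gamma$&$0.259$&$0.779$&$1.236$&$1.721$&$2.784$\\\hline
threshold divided by $nr$&$20$&$10$&$8$&$7$&$6$\\
threshold divided by $n\log n$&$5.18$&$7.79$&$9.89$&$12.05$&$16.71$
\end{tabular}
\end{center}
Thus the threshold is not the maximum of $6nr$ and a fixed multiple of $n\log n$. As $\gamma$ grows, the typical rows around the worst vertex become heavier, and the leverage that they can tolerate falls from $1$ to $\ell_c(6)=0.723\ldots$.

\section{Conclusion}\label{sec:con}
We located the threshold for nuclear norm completion at logarithmic and polylogarithmic rank, and found the rank at which it joins the Gaussian threshold. The theorem concerns square matrices in the random orthogonal model. It does not treat ranks outside the stated range or the width of the transition window.

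\appendix
\section{Proof of Theorem \ref{tm}}\label{app}

\subsection{Preliminaries}
We assume $\delta>5$ and write $s=1/(\delta-2)$. Constants $c,C>0$ may depend on all fixed parameters. Put
\[K=\lceil5\log r\rceil,\qquad L=\lceil\log^5r\rceil .\]
A quantity is \emph{negligible} if it is $O(\exp(-c\log^{10}r))$. It stays negligible after taking a square root or multiplying by $d^{O(L)}=n^{o(1)}$. Both $n^{-c}$ and $e^{-cr}$ are negligible. A vertex set $S$ is \emph{small} if $|S|/n$ is negligible.

The notation $\tO$ hides powers of $\log r$. For random variables, $O$ and $\tO$ refer to the $L^q$ norm $\|\cdot\|_q$, where $q$ is any fixed power of $\log r$. By Markov's inequality, such bounds also hold pointwise outside an event of negligible probability.

Each of the following holds with probability $1-O(n^{-10})$.
\begin{itemize}
\item[(P1)] Every vertex has $\deg v\le Cd$, $|x_v|^2\le Cr$, and $\|W_v\|\le Cr$. Both $X^TX/n$ and $Z^TZ/n$ are within $n^{-2/5}$ of $I$. In particular, the $O(L)$-neighborhood of a small set is small.
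\item[(P2)] For fixed $k$, every set $S$ with $K\le|S|\le ne^{-\log^2r}$ spans at most $(1+1/k)|S|$ edges.
\item[(P3)] Only a small set of vertices is within distance $100L$ of a cycle of length at most $200L$, or of a vertex with $|\deg v-d|>\sqrt d\log^5r-1$.
\end{itemize}
Property (P1) follows from standard tail bounds, since $r\ge c\log n$. For (P2), the expected number of violating sets of size $m$ is at most $(Cd^2(m/n)^{1/k})^m$. For (P3), the degrees on each side are independent, so Chernoff bounds apply. The expected number of short cycles is $n^{o(1)}$, so $m=\lceil\sqrt n\,\rceil$ disjoint ones exist with probability at most $n^{o(m)}/m!$. First moment bounds also give, with high probability:
\begin{itemize}
\item[(P4)] Property (P2) holds without the restriction $|S|\ge K$, and every ball of radius $L$ contains at most one cycle.
\end{itemize}

\step{Averaging principle.} Fix $G$ with degrees at most $Cd$. Consider an average, over tuples of at most four vertices, of terms bounded by $n^{o(1)}$ that depend only on marks within distance $O(L)$ of the tuple. One mark changes this average by at most $n^{-1+o(1)}$. By McDiarmid's inequality, the average is within $n^{-1/4}$ of its mean with probability $1-O(n^{-20})$.

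\step{Quadratic forms.} Martingale differences in a Hilbert space satisfy $\|\sum\xi_i\|_q^2\le Cq\sum\|\xi_i\|_q^2$ \cite{Pin}. Let $b_u$ be independent centered vectors. Applying this inequality once to the diagonal terms and twice to the others gives
\begin{equation}\label{eq:quad}
\Big\|\sum_{u,u'}A_{uu'}\,b_u\cdot b_{u'}-\sum_uA_{uu}\E|b_u|^2\Big\|_q\le Cq\,\|A\|_F\max_u\big\||b_u|^2\big\|_q .
\end{equation}

\subsection{Atypical vertices}\label{app:star}
\begin{proof}[Proof of Lemma \ref{lem:star}]
If $|N|=m\ge r$, then $x_v^TW_N^{-1}x_v$ is a ratio $\chi_r^2/\chi_{m-r+1}^2$ of independent variables. Let $z$ maximize \eqref{eq:I}, and define $\theta\in(0,\frac12)$ by $z=(1+2\theta\ell)^{-1/2}$. Then
\[P(\chi_r^2>\ell\chi_{m-r+1}^2)\le(1-2\theta)^{-r/2}z^{m-r+1}.\]
The right side exceeds one if $m<r$, so it covers that case too. We have $\E z^{\deg v}\le e^{-d(1-z)}$, and under (P1) there are $e^{o(r)}$ nearly full sets. The failure probability at $v$ is therefore at most $e^{-rI(\delta,\ell)+o(r)}=o(1/n)$.

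The same computation gives $P(\deg v\le(1+2\zeta)r)\le z^{-(1+2\zeta)r}e^{-d(1-z)}\le e^{-rI(\delta,\ell)}$ for small $\zeta>0$. An $m\times r$ Gaussian matrix satisfies \cite{CD}
\begin{equation}\label{eq:smin}
P(\sigma_{\min}\le y)\le\big(e\,y\sqrt m/(m-r+1)\big)^{m-r+1}.
\end{equation}
For $m\ge(1+\zeta)r$ and $y^2=cr$ with $c$ small, this is at most $e^{-r}n^{-2}$. A union bound completes the proof.
\end{proof}

We record two further facts under the hypotheses of Lemma \ref{lem:star}, with $\delta>6$.

\step{Exceptional vertices.} Fix a small $\zeta>0$. Call $v$ \emph{exceptional} if some nearly full $N\subseteq N(v)$ has
\[x_v^TW_N^{-1}x_v>\tfrac1{\delta-1}+\zeta\qquad\text{or}\qquad|x_v|^2\|W_N^{-1}\|>\tfrac12 .\]
Since $(\sqrt\delta-1)^2>2$, this has probability at most $e^{-cr}$, even if two more neighbors are deleted. So the exceptional vertices form a small set with high probability.

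Moreover, with high probability every vertex has $O(1)$ exceptional neighbors. Indeed, let $u_1,\dots,u_m$ be neighbors of $v$. By (P4), deleting two vertices from each $N(u_i)$ makes these sets disjoint, and deletion preserves both inequalities above. The resulting events involve disjoint marks, and the degrees of the $u_i$ are independent. The expected number of such configurations is thus at most $2nd^me^{-cmr}$, which is $o(1)$ for a large constant $m$.

\step{Spread solutions.} Fix $v$, a vector $\xi\in\R^r$, and at most two forbidden neighbors. Let $\beta^2$ be the maximum of $\xi^TW_N^{-1}\xi$ over nearly full $N$. Then there is $y$, supported on the allowed neighbors, with
\begin{equation}\label{eq:spread}
\textstyle\sum_wy_wx_w=\xi,\qquad|y|\le\beta,\qquad\max_w|y_w|\le2r^{-1/7}\beta .
\end{equation}
To see this, let $m=\lceil r^{1/7}\rceil$. Choose $m$ minimum norm solutions in turn, each avoiding all coordinates where an earlier one exceeds $\beta/m$ in absolute value. At most $m^3+2\le\sqrt r$ coordinates are avoided, and the average of these solutions satisfies \eqref{eq:spread}.

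\subsection{A certificate from message passing}\label{app:rule}
Call $v$ \emph{regular} if its ball of radius $10L$ induces a tree and all degrees in this ball are within $\sqrt d\log^5r$ of $d$. Near a regular vertex, put $t^0_{v\to w}=x_v\cdot x_w/(2d)$ and, for $1\le j\le K$,
\[a_v^j(N)=W_N^{-1}\Big(\frac{|N|-r-1}d\,x_v-\sum_{u\in N}t^{j-1}_{u\to v}x_u\Big),\qquad t^j_{v\to w}=x_w\cdot a_v^j(N(v)\setminus w).\]
Define $\hY_{vw}=t^K_{v\to w}+t^K_{w\to v}$ and $a_v=a_v^K(N(v))$. Directly from the definition,
\begin{equation}\label{eq:upd}
a_v^j(N\cup w)-a_v^j(N)=W_{N\cup w}^{-1}\Big(\frac{x_v}d-x_w\big[x_w\cdot a_v^j(N)+t^{j-1}_{w\to v}\big]\Big).
\end{equation}
By induction, $t^j_{v\to w}=x_w^T(I/(2d)+B^j_{v\to w})x_v$. Here $B^0=0$ and, with $N=N(v)\setminus w$,
\begin{equation}\label{eq:B}
B^{j+1}_{v\to w}=F-\sum_{u\in N}g_ub_u^T,\quad F=\frac{|N|-r-1}dW_N^{-1}-\frac Id,\quad g_u=W_N^{-1}x_u,\quad b_u=B^j_{u\to v}x_u .
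\end{equation}

We now condition on $G$. The matrix $B^j_{v\to w}$ depends only on marks in the subtree behind $v$, and not on $x_v$ or $x_w$. Its law is invariant under orthogonal conjugation. It is centered, since $\E F=0$.

For $W=W_N$ with $|N|=d+\tO(\sqrt d)$, we use the following standard estimates:
\begin{gather*}
\|W\|=O(r),\quad\|W^{-1}\|=O(1/r),\quad\tr W^{-1}=\tfrac1{\delta-1}+\tO(r^{-1/2}),\quad r\tr W^{-2}=\tfrac\delta{(\delta-1)^3}+\tO(r^{-1/2}),\\
x_u^TW^{-1}x_u=\tfrac1\delta+\tO(r^{-1/2})\ \ (u\in N),\qquad\langle A,F\rangle=\tO(r^{-3/2})\|A\|_F\ \ (A\text{ fixed}).
\end{gather*}
They follow from \eqref{eq:smin}, the first two inverse Wishart moments, and the Gaussian Poincar\'e inequality in $L^q$. In particular, $\|F\|_F^2=1/(r\delta^2(\delta-1))+\tO(r^{-3/2})$.

\step{Claim 1.} \emph{Uniformly over the levels $j\le K$ and for any fixed matrix $A$,}
\begin{gather*}
\|B^j\|_F^2=\frac1{r\delta^2}\sum_{i=1}^j(\delta-1)^{-i}+\tO(r^{-3/2}),\qquad\|B^j-B^{j-1}\|_F=O(2^{-j}r^{-1/2}),\\
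\|(B^j)^TB^j\|_F=\tO(r^{-3/2}),\qquad\langle A,B^j\rangle=\tO(1/r)\|A\|_F .
\end{gather*}

To prove this, condition on the marks of $N$ in \eqref{eq:B}. The $b_u$ are then independent and centered. By invariance, $\E|b_u|^2=|x_u|^2\E\|B^j_{u\to v}\|_F^2/r$. Also $|b_u|^2=\tO(\mu_j)$, where $\mu_j$ is the largest $L^q$ norm of $\|B^j\|_F^2$ over admissible trees. The matrix $(g_u\cdot g_{u'})$ has trace $\tr W^{-1}$ and Frobenius norm $O(r^{-1/2})$. Hence \eqref{eq:quad} and the martingale inequality give
\[\Big\|\sum g_ub_u^T\Big\|_F^2=\sum|g_u|^2\,\E\|B^j_{u\to v}\|_F^2+\tO(r^{-1/2}\mu_j),\qquad\sum g_u^TAb_u=\tO\big(\sqrt{\mu_j/r}\big)\|A\|_F .\]
Take $A=F$ for the cross term. Since $1/(\delta-1)<1/4$, the recursion contracts. It yields $\mu_j=O(1/r)$ and the first and fourth estimates. The differences $B^j-B^{j-1}$ obey \eqref{eq:B} without $F$ for $j\ge2$, which gives the second. Finally, without conditioning, the $b_u$ are independent and rotation invariant, so
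\begin{equation}\label{eq:s4}
\textstyle\sum_{u,u'}(b_u\cdot b_{u'})^2=\tO(d/r^2+d^2/r^3)=\tO(1/r).
\end{equation}
The third estimate follows from \eqref{eq:s4}, the bounds $\|F\|,\|W^{-1}\|=O(1/r)$, and the triangle inequality for the Schatten $4$-norm. \qed

\medskip
Write $\hY_{vw}=x_v^TA_{vw}x_w$, where $A_{vw}=I/d+(B^K_{v\to w})^T+B^K_{w\to v}$. With $\sigma^2=s/d$, Claim 1 gives
\begin{equation}\label{eq:A}
\|A_{vw}\|_F^2=\sigma^2+\tO(r^{-3/2}),\qquad\|A_{vw}^TA_{vw}\|_F=\tO(r^{-3/2}).
\end{equation}
It also gives $t^j=\tO(r^{-1/2})$ and $t^j-t^K=\tO(2^{-j}r^{-1/2})$.

\step{Claim 2.} \emph{At a regular vertex $v$, for all $w\in N(v)$,}
\begin{equation}\label{eq:good}
\begin{gathered}
|\hY_{vw}|+|a_v|=\tO(r^{-1/2}),\qquad\sum_u\hY_{vu}^2=s+\tO(r^{-1/2}),\qquad\Big|\sum_u\hY_{vu}x_u-x_v\Big|=\tO(1),\\
a_v\cdot x_w+a_w\cdot x_v=(1-2/\delta)\hY_{vw}+\tO(1/r).
\end{gathered}
\end{equation}

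The first bound follows from the bound on $t^j$. Let $X_v$ have rows $x_u$ for $u\in N(v)$, and put $H^v=X_vW_v^{-1}X_v^T$. Let $\alpha=1-1/\delta$ and $y_w=a_v\cdot x_w+t^{K-1}_{w\to v}$. By \eqref{eq:upd}, $y_w=\alpha\hY_{vw}+\tO(1/r)$. Adding this relation at the two ends of an edge gives the last bound. We have $\sum y_wx_w=\alpha_vx_v$, where $\alpha_v=(\deg v-r-1)/d=\alpha+\tO(r^{-1/2})$. This gives the third bound.

For the second bound, let $\mathbf b$ have rows $B^{K-1}_{u\to v}x_u$. Then $y=Dx_v$, where $D=(I-H^v)\mathbf b+\alpha_vX_vW_v^{-1}$ is independent of $x_v$. By \eqref{eq:quad},
\[\|D\|_F^2=\frac{d-r}{r\delta^2(\delta-2)}+\frac{\alpha^2}{\delta-1}+\tO(r^{-1/2})=\alpha^2s+\tO(r^{-1/2}).\]
By \eqref{eq:s4}, $\|D^TD\|_F=\tO(r^{-1/2})$. Hence $|y|^2=\alpha^2s+\tO(r^{-1/2})$. \qed

\medskip
Call $v$ \emph{good} if it is regular and the bounds \eqref{eq:good}, $\|W_v^{-1}\|=O(1/r)$, and $H^v_{uu}=1/\delta+\tO(r^{-1/2})$ hold pointwise, with suitable fixed constants. Define
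\[Y^0_{vw}=\hY_{vw}\ \text{ if $vw$ is an edge with both ends good},\qquad Y^0_{vw}=0\ \text{ otherwise}.\]
Every row of $Y^0$ has squared norm at most $s'=s+\tO(r^{-1/2})$. By (P3) and the averaging principle, the vertices that are not good form a small set with probability $1-O(n^{-10})$.

\step{The residual.} Let $\Xi_v=\sum_u\hY_{vu}x_u-x_v$ for good $v$, and $\Xi_v=0$ otherwise. The law of $\Xi_v$ is rotation invariant, so $\E\,\Xi_v\Xi_v^T=\tO(1/r)I$. Apply the averaging principle entrywise. With high probability, the matrix with rows $\Xi_v$ satisfies
\begin{equation}\label{eq:res}
\|\Xi\|=\tO(\sqrt{n/r}).
\end{equation}
The residual of $Y^0$ in \eqref{eq:row} differs from $\Xi$ only on a small set of rows. Hence $\|P_TY^0-UV^T\|=o(1)$.

\step{The effect of one edge.} Let $\cC$ be the matrix indexed by directed edges with entries
\[\cC_{u\to u',\,b\to u}=-x_{u'}^TW_{N(u)\setminus u'}^{-1}x_b=-\frac{H^u_{u'b}}{1-H^u_{u'u'}}\qquad(u\text{ good},\ b\ne u'),\]
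and zeros elsewhere. Each $H^u$ is a projection with diagonal $1/\delta+o(1)$. Therefore $\|\cC\|=O(1)$, and the squared entries in each row or column of $\cC$ sum to at most $1/4$.

Let $e=vw$ be any pair on opposite sides. Suppose that all vertices within distance $11L$ of $e$ are good in both $G-e$ and $G+e$. We compute $\hY_e$ in $G+e$, and $N(v)$, $W_v$, $\cC$ in $G-e$. Adding $e$ changes only the messages directed away from it. By \eqref{eq:upd}, for $u\in N(v)$ and $N=N(v)\setminus u$, the message $t^j_{v\to u}$ changes by
\[-x_u^TW_{N\cup w}^{-1}x_w\big[x_w\cdot a_v^j(N)+t^{j-1}_{w\to v}\big]+\tO(r^{-3/2}).\]
By the Sherman--Morrison formula, $x_u^TW_{N\cup w}^{-1}x_w=(1+\tO(r^{-1/2}))\,x_u^TW_v^{-1}x_w=\tO(r^{-1/2})$. By \eqref{eq:upd} with $u$ as the added vertex, the bracket equals $\hY_e+\tO(1/r+2^{-j}r^{-1/2})$. Further out, changes propagate exactly through $\cC$.

Let $f$ be reached from $v\to u$ by $i<K$ non-backtracking steps, and put $\pi_f=(\cC^i)_{f,v\to u}$. We conclude that the weight of $f$ changes by
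\begin{equation}\label{eq:resp}
\Delta_{vw}(f)=\pi_f\Big(-\hY_e\,x_u^TW_v^{-1}x_w+\tO(r^{-3/2}+2^{i-K}r^{-1})\Big),\qquad x_u^TW_v^{-1}x_w=\tO(r^{-1/2}).
\end{equation}
No other edge on the side of $v$ changes. For each $u$, the sum of $\pi_f^2$ at depth $i$ is at most $4^{-i}$. Thus
\begin{equation}\label{eq:resp2}
\Delta_{vw}=-\hY_e\,\cL_vx_w+\mathrm{err}_{vw},\qquad\|\cL_v\|=O(r^{-1/2}),\qquad|\mathrm{err}_{vw}|=\tO(1/r),
\end{equation}
where the linear map $\cL_v$ does not depend on $w$. We set $\cL_v=0$ if $v$ is not good.

Call $e$ \emph{clean} if the goodness assumption above holds and \eqref{eq:resp} holds pointwise at both ends. This property does not depend on whether $e\in G$. By (P3) and the averaging principle, with probability $1-O(n^{-10})$ only a negligible fraction of all pairs is not clean, and the ends of the edges of $G$ that are not clean form a small set.

\subsection{Proof of Lemma \ref{lem:bulk}}
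Let $\Pi$ project $\R^{2n}$ onto the orthogonal complement of $\operatorname{col}X\oplus\operatorname{col}Z$, and put $M=\Pi Y^0\Pi$. It remains to prove $\|M\|\le2\sqrt s+o(1)$. The spectrum of $M$ is symmetric, so we consider only positive eigenvalues. We will show that the expected number of eigenvalues in a short interval above $2\sqrt s$ is much smaller than in a slightly longer interval, and then iterate.

For a clean pair, put $\Delta_e=Y^0(G+e)-Y^0(G-e)$, so that $\|\Delta_e\|_F=\tO(r^{-1/2})$. We write $\sum'$ for sums over clean pairs that are not in $G$.

\step{Claim 3.} \emph{With probability $1-O(n^{-10})$, every unit vector $\phi$ in the range of $\Pi$ satisfies}
\begin{gather}
\textstyle p\sum'_e\hY_e\phi_v\phi_w=o(1),\qquad p\sum'_e\big(|\Delta_e\phi|^2+\hY_e^2(\phi_v^2+\phi_w^2)\big)=\tO(1),\label{eq:c1}\\
\textstyle\sum_v\big|\sum'_w\phi_w\hY_{vw}\Delta_{vw}\big|^2=\tO(n^2r^{-7/2}).\label{eq:c2}
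\end{gather}

Changing a negligible fraction of the entries of an $n\times n$ array by $r^{O(1)}$ changes its operator norm by a negligible multiple of $n$. We use this without further comment.

\emph{The first bound in \eqref{eq:c1}.} On clean pairs outside $G$, we have $\hY_{vw}=a_v\cdot x_w+x_v\cdot a_w$ with $a_v,a_w$ computed in $G$. Set $a_v=0$ when $v$ is not good, and extend the sum to all pairs. It then vanishes, because $\sum\phi_wx_w=0$ on each side.

\emph{The second bound in \eqref{eq:c1}.} Terms containing the entry $\hY_e$ itself contribute $\tO(1)$. Fix a directed edge $f$, and sum over the pairs $e$ behind it. By the row sums of squares of $\cC$, the main terms of \eqref{eq:resp} satisfy $p\sum'_e(\cdot)^2=\tO(1/r)$, and the error terms satisfy $p\sum'_e(\cdot)^2=\tO(1/r^2)$. By Cauchy--Schwarz in each row, the error terms contribute $\tO(d^2/r^2)$. For the main terms, split each row of $\Delta_e$ into its parent edge and its child edges.
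\begin{itemize}
\item The parent edges contribute $\tO(d/r)$.
\item At a vertex entered through $f$, the child edges sum to zero or to the main term of $f$ times $(\cC^T\bar\phi)_f$, where $\bar\phi_{b\to b'}=\phi_{b'}$. They contribute $\tO(1/r)|\cC^T\bar\phi|^2=\tO(d/r)$.
\item At $v$, the child edges sum to $-\hY_e\,x_w\cdot W_v^{-1}X_v^T\phi_{N(v)}$. Since $p\sum_wx_wx_w^T\preceq2dI$, they contribute $\tO(1/r)\sum_v|\phi_{N(v)}|^2=\tO(d/r)$.
\end{itemize}

\emph{The bound \eqref{eq:c2}.} By \eqref{eq:resp2},
\[\hY_{vw}\Delta_{vw}=-\sigma^2\cL_vx_w-\sigma^2\cL_vk^1_{vw}+k^2_{vw},\qquad k^1_{vw}=(\hY_{vw}^2/\sigma^2-1)x_w,\qquad k^2_{vw}=\hY_{vw}\mathrm{err}_{vw}.\]
The first term vanishes when summed against $\phi_w$. We define $k^1,k^2$ by these formulas for all pairs outside the set in (P3) and at distance more than $100L$, and by zero for other pairs. We also replace them by zero when their norms exceed $\tO(\sqrt r)$ and $\tO(r^{-3/2})$, respectively.

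For either array, $\|k\|^4\le\sum_{w,w'}(\sum_v\langle k_{vw},k_{vw'}\rangle)^2$. Let $\E_v$ integrate over the marks near $v$, and put $\Gamma=\E_v\langle k_{vw},k_{vw'}\rangle$. The averaging principle and Cauchy--Schwarz give
\[\|k\|^4\le n^4\big(\max\|\Gamma\|_2^2+n^{-1/5}\big),\]
where the maximum is over mutually distant $v,w,w'$. It therefore suffices to prove $\|\Gamma\|_2=\tO(r^{-1/2})$ for $k^1$ and $\|\Gamma\|_2=\tO(r^{-7/2})$ for $k^2$.

For $k^1$, the truncation has a negligible effect. Put $m=A_{vw}x_w/\sigma$ and $m'=A_{vw'}x_{w'}/\sigma$. Integration over $x_v$ gives
\[\Gamma=(x_w\cdot x_{w'})\,\E_v\big[2(m\cdot m')^2+(|m|^2-1)(|m'|^2-1)\big].\]
By \eqref{eq:A}, each of $m\cdot m'$, $|m|^2-1$, and $|m'|^2-1$ is $\tO(r^{-1/2})$. Hence $\Gamma=\tO(r^{-1/2})$.

For $k^2$, we use symmetry. Let $\mathcal K_w$ be the integral operator with kernel $k^2_{vw}$, acting on functions of the marks near $w$. The kernel is invariant under a common orthogonal transformation of all marks. It changes sign if the marks near $w$ are negated. It depends on those marks only through the $K+1<r$ vectors $x_w$ and $B^j_{w\to v}x_w$. So an eigenspace of $\mathcal K_w^*\mathcal K_w$ with positive eigenvalue is invariant under the orthogonal group and consists of odd functions of these vectors.

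Decompose such an eigenspace under the coordinate reflections. Its characters are indexed by subsets of $\{1,\dots,r\}$ of odd size. If only the full set occurred, then every reflection would act as $-1$, since all reflections are conjugate. This is impossible, because any $K+1$ vectors are fixed by some reflection. So a proper nonempty subset occurs, and permuting coordinates shows that the eigenspace has dimension at least $r$. Hence $\|\mathcal K_w\|\le r^{-1/2}\|\mathcal K_w\|_{HS}$, and
\[\|\Gamma\|_2=\|\mathcal K_w^*\mathcal K_{w'}\|_{HS}\le r^{-1/2}\|\mathcal K_w\|_{HS}\|\mathcal K_{w'}\|_{HS}=\tO(r^{-7/2}).\]
This proves Claim 3. \qed

\step{Outliers avoid small sets.} Fix $\zeta>0$ and put $\lambda_i=2\sqrt s+(i+1)\zeta$. The support of $Y^0$ has no cycle shorter than $K$. By (P2) and Lemma \ref{lem:or} with $h_v=\sqrt s$, the restriction of $Y^0$ to any small set has norm at most $\lambda_0$.

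Let $S$ be small, and let $1_S$ be the inclusion of $\R^S$. By (P1), the matrix $I-\Pi$ has negligible norm on vectors supported within distance $L$ of $S$. Since $\|Y^0\|\le d$, the difference $M^j\Pi1_S-(Y^0)^j1_S$ is negligible for $j\le L$. Therefore
\begin{equation}\label{eq:avoid}
\|M^L\Pi1_S\|\le2\lambda_0^L,\qquad\|\mathbf 1_{[\lambda_1,\infty)}(M)\,1_S\|\le2(\lambda_0/\lambda_1)^L\le e^{-cL}.
\end{equation}

\step{Perturbation by one edge.} Put $\varepsilon=\exp(-\log^3r)$ and fix $\lambda\ge\lambda_2$. Let $\vartheta\colon\R\to[0,1]$ be $(2/\varepsilon)$-Lipschitz, equal to one within $\varepsilon/2$ of $\lambda$, and zero beyond distance $\varepsilon$. Let $P$ be the spectral projection of $M$ on $[\lambda-2\varepsilon,\lambda+2\varepsilon]$.

Take a clean pair $e\notin G$. Let $\Lambda$ be the set of vertices within distance $K$ of $e$, and put $J=\Pi1_\Lambda$. Then $M^+:=M(G+e)=M+J\Delta_eJ^T$. Let
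\[Q=\sum_{j<L}\lambda^{-j-1}(Y^0)^j,\qquad S_e=(I-Q_\Lambda\Delta_e)^{-1},\]
where a subscript $\Lambda$ denotes restriction. The matrix $Q_\Lambda$ and all columns of $Q$ have norm $O(1)$. For $|\mu-\lambda|\le\varepsilon$,
\[J^T(\mu-M)^{-1}(I-P)J=Q_\Lambda+O(\varepsilon).\]
Indeed, the two scalar functions involved differ by $O(\varepsilon)$ on $[-\lambda_1,\lambda_1]$. Elsewhere both are $O(\varepsilon^{-1}(x/\lambda_1)^{2L})$, and this part is controlled by \eqref{eq:avoid}.

If $M^+\psi=\mu\psi$, then $(I-P)\psi=(\mu-M)^{-1}(I-P)J\Delta_e\psi_\Lambda$. Hence $\psi_\Lambda=(S_e+O(\varepsilon))(P\psi)_\Lambda$. Expanding in the eigenbases of $M^+$ and $M$ also gives
\[\|(\vartheta(M^+)-\vartheta(M))P\|_F\le(2/\varepsilon)\|J\Delta_eJ^TP\|_F\le\varepsilon\]
by \eqref{eq:avoid}. Summing over the eigenvectors $\psi$, we obtain
\begin{equation}\label{eq:pert}
\vartheta(M^+)_\Lambda=S_e\,\vartheta(M)_\Lambda\,S_e^T+O(\varepsilon)\tr P_\Lambda .
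\end{equation}

\step{Summation over pairs.} For $e=vw$, define the quadratic form
\[\Theta_e(\psi)=2\hY_e\psi_v\psi_w-2\hY_e^2(\psi_v^2+\psi_w^2)/\sqrt{s'} .\]
The matrix $Q_\Lambda$ has no entries between the side of $v$ and the side of $w$. Counting closed walks on a tree by Catalan numbers gives $Q_{vv}\le\sum_j\mathrm{Cat}_j(s')^j\lambda^{-2j-1}\le1/\sqrt{s'}$. For a unit vector $\phi$ in the range of $\Pi$, we have
\[(Q_\Lambda\Delta_e\phi)_v=Q_{vv}\hY_e\phi_w+\langle\Delta_{vw},\omega_v\rangle,\qquad\omega_v(bb')=Q_{vb}\phi_{b'}+Q_{vb'}\phi_b ,\]
where $bb'$ ranges over the edges of $G$. Note that $\sum_v|\omega_v|^2=O(d)$. Expanding $S_e$ gives
\begin{align*}
\Theta_e(S_e\phi_\Lambda)\le{}&2\hY_e\phi_v\phi_w+2\hY_e\phi_w\langle\Delta_{vw},\omega_v\rangle+2\hY_e\phi_v\langle\Delta_{wv},\omega_w\rangle\\
&+\tO(r^{-1/2})\big(|\Delta_e\phi|^2+\hY_e^2(\phi_v^2+\phi_w^2)\big).
\end{align*}
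Apply $p\sum'_e$. The first and last terms give $o(1)$ by \eqref{eq:c1}. By \eqref{eq:c2} and Cauchy--Schwarz, the middle terms give $\tO(p\sqrt d\,nr^{-7/4})=o(1)$. Thus, uniformly in $\phi$ and $\lambda$,
\begin{equation}\label{eq:theta}
\textstyle p\sum'_e\Theta_e(S_e\phi_\Lambda)\le o(1).
\end{equation}

Let $\tau_e=\sum\vartheta(\mu)\Theta_e(\psi)$, summed over the eigenpairs $(\mu,\psi)$ of $M(G+e)$, if $e$ is clean. Let $\tau_e=0$ otherwise. This variable is bounded and is independent of the event $e\in G$. Therefore
\[\E\sum_{e\in G}\tau_e=\frac p{1-p}\,\E\sum_{e\notin G}\tau_e .\]
All the estimates above hold with probability $1-O(n^{-10})$. On that event, the sum on the left is at least $(\lambda-2\sqrt{s'}-o(1))\tr\vartheta(M)$, because by \eqref{eq:avoid} the edges that are not clean can be restored at a cost $o(1)\tr\vartheta(M)$. By \eqref{eq:pert} and \eqref{eq:theta}, the expression on the right is at most $o(1)\tr\vartheta(M)+\varepsilon d^{O(K)}\tr P$.

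Let $\nu(\lambda)$ be the expected number of eigenvalues of $M$ within $\varepsilon/2$ of $\lambda$. Since $\varepsilon d^{O(K)}=o(\sqrt\varepsilon)$, we conclude that
\[\nu(\lambda)\le\sqrt\varepsilon\max_{|\lambda'-\lambda|\le2\varepsilon}\nu(\lambda')+n^{-7}\qquad(\lambda\ge\lambda_2).\]
Iterate this $\lceil\log n\rceil$ times, using $\nu\le2n$ and $\varepsilon\log n=o(1)$. We get $\nu(\lambda)\le n^{-6}$ for all $\lambda\ge\lambda_3$. A union bound over $O(d/\varepsilon)$ intervals gives $\|M\|\le\lambda_3$ with high probability. As $\zeta$ is arbitrary, Lemma \ref{lem:bulk} follows. \qed

\subsection{Proof of Lemma \ref{lem:cor}}
For $\rho\in[r^{-5},1]$, define on $T$ the operators
\[\cN=p^{-1}P_TP_\Omega P_T,\qquad\cT=\rho(\cN+\rho)^{-1},\qquad\cS=p^{-1}P_\Omega(\cN+\rho)^{-1},\]
so that $P_T\cS=I-\cT$.

\step{The operator $\cT$ is small on single rows.} Let $F=e_i(Vb)^T$ with $|b|=1$. We claim that
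\begin{equation}\label{eq:loc}
\|\cT F\|_F\le C\sqrt\rho ,
\end{equation}
and likewise for columns. Place the demand $\sqrt n\,b$ at the vertex $i$, and take a breadth-first tree of depth $L-1$. By (P4), each internal vertex has at most two neighbors that are not its children. Level by level, each vertex $u$ meets its demand $\xi$ using \eqref{eq:spread} on its child edges. This passes the demand $-y_wx_u$ to each child $w$.

The total squared demand passed on is at most $|\xi|^2/2$, or at most $C_1|\xi|^2$ if $u$ is exceptional. Only $o(|\xi|^2)$ goes to exceptional children. Give weight $2C_1$ to exceptional vertices and weight one to the others. The weighted squared demand then decreases by a factor $0.6$ per level. We obtain $y$ supported on $\Omega$ with $\|y\|_F\le C/\sqrt p$ and $\|P_Ty-F\|_F\le e^{-cL}$. Here we used that $\|F^TU\|_F$ is negligible. Since $\|\cT P_TP_\Omega\|\le\sqrt{p\rho}$, the bound \eqref{eq:loc} follows.

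\step{Bound on the contribution of heavy entries.} Let $u_i,v_j$ be the rows of $U,V$, and put $m=\lceil\log r\rceil$. With high probability,
\begin{equation}\label{eq:mom}
\sup_{|b|=1}\sum_j(v_j\cdot b)^{2k}\le(2k)^kn^{1-k}\qquad\text{for }k\in\{2,m\},
\end{equation}
and likewise for $U$. This follows from Chebyshev's inequality, applied to the $n^{o(1)}$ entries of the empirical moment tensors of the marks.

Let $E\in T$ and $\eta=\tn E$. We can write $E_{ij}=A_i\cdot v_j+u_i\cdot A'_j$, where $|A_i|$, $|A'_j|$, and all row and column norms of $E$ are at most $C\eta\sqrt{r/n}$. Split $E=E^h+E^l$, where $E^h$ keeps the entries larger than $m\eta\sqrt r/n$ in absolute value.

Each row has at most $Cn/m^2$ heavy entries. By \eqref{eq:mom} with $k=2$, the corresponding rows of $V$ form a matrix of norm $O(m^{-1/2})$. So the rows of $E^hV$, and similarly those of $(E^h)^TU$, have norm $o(\eta\sqrt{r/n})$. By \eqref{eq:mom} with $k=m$, we have $\|E^h\|_F^2\le C\eta^2r(2m)^m(C/m)^{2m-2}=o(\eta^2)$. Hence $\tn{P_TE^h}=o(\eta)$ and $\|E^l\|\le2\eta$.

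\step{Bound on the contribution of light entries.} In round $j\le\lceil\log n\rceil$, we take a fresh sample $\Omega_j$ of rate $p_j=\kappa p/(2j^2)$ and set $\rho=(mj)^{-4}$. Given the current residual $E$, put
\[D=p_j^{-1}P_{\Omega_j}E^l-E^l,\qquad Y_j=p_j^{-1}P_{\Omega_j}E^l-\cS P_TD .\]
The next residual is $E-P_TY_j=P_TE^h-\cT P_TD$.

Let $\bG$ be a standard Gaussian $n\times n$ matrix, and let $\Omega'$ be an independent sample of rate $p$. The expected seminorm of a centered Gaussian vector increases with its covariance. Together with symmetrization, this gives, for every seminorm $\Phi$,
\begin{equation}\label{eq:cmp}
\E\,\Phi(D)\le\frac{Cmj^2\eta}{\sqrt d}\,\E\,\Phi(P_{\Omega'}\bG)\le\frac{Cmj^2\eta}{\sqrt n}\,\E\,\Phi(P_T\bG).
\end{equation}
The second step uses $\E_{\Omega'}\|P_TP_{\Omega'}P_T\|\le Cp$. This holds with high probability over the marks, by the bound on $\|W_v\|$ in (P1) applied to $\Omega'$.

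By \cite{BvH}, a matrix with independent standard Gaussian entries on a bipartite graph of maximal degree $d'$ has expected norm at most $C(\sqrt{d'}+\sqrt{\log n})$. The first inequality in \eqref{eq:cmp} thus gives $\E\|D\|\le Cmj^2\eta$. The matrix $\cS P_T\bG/\sqrt n$ is supported on $\Omega$, and its covariance is at most $I/(\rho d)$. So its expected norm is at most $C/\sqrt\rho$, and
\[\E\|Y_j\|\le Cm^3j^4\eta .\]

Next, put $F=\cT P_T\bG/\sqrt n$. By \eqref{eq:loc}, each row of $FV$ is Gaussian with covariance at most $C\rho I/n$. Since $r\ge c\log n$, the expected largest row norm is at most $C\sqrt{\rho r/n}$. For a unit vector $b$, the variable $|FVb|$ has mean at most $C\sqrt\rho$ and is $n^{-1/2}$-Lipschitz in $\bG$. A net argument gives $\E\|FV\|\le C\sqrt\rho+C\sqrt{r/n}$. The same holds for $F^TU$, so $\E\tn F\le C\sqrt\rho$. By \eqref{eq:cmp}, $\E\tn{\cT P_TD}\le C\eta/m$.

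Each round therefore multiplies the expected value of $\tn E$ by $o(1)$. Let $Y=\sum_jY_j$. Since $\sum p_j\le\kappa p$, the lemma follows from Markov's inequality. \qed

\subsection{Recovery above the threshold}
Reserve a small fraction $\kappa$ of the sampling rate for Lemma \ref{lem:cor}, and keep $\delta>\delta_*(\gamma)$ for the rest. Choose $\frac12<\ell<h<\ell_c(\delta)$ with $\gamma I(\delta,\ell)>1$. Then choose $\zeta$ small and $k$ large so that
\begin{equation}\label{eq:slack}
\frac{(\delta-1)^{-1}+\zeta}h+\big(1+\tfrac1k\big)h<1,\qquad\big(2+\tfrac1k\big)\sqrt s<1,\qquad\frac1{\delta-1}+\zeta<s .
\end{equation}

\step{Repair near atypical vertices.} Let $\mathcal B$ be the small set of vertices that are exceptional or not good. Let $R$ be a large constant. Start from the $R$-neighborhood of $\mathcal B$, and repeatedly add any vertex with at least three neighbors in the current set. By (P4), the size at most doubles. Call the final set $\mathcal D$. By (P4) and Hall's theorem, the edges inside $\mathcal D$ can be oriented with in-degrees at most two. Orient all edges leaving $\mathcal D$ outward.

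Define $Y^1$ by keeping $Y^0$ on the edges that do not meet $\mathcal D$, and letting each $v\in\mathcal D$ set its outgoing edges by \eqref{eq:spread} with $\xi=x_v$. Every vertex receives at most two new weights, each of size $O(r^{-1/7})$. Consequently, up to $o(1)$, the squared row norms of $Y^1$ are at most
\[\ell\ \text{ at exceptional vertices},\qquad\tfrac1{\delta-1}+\zeta\ \text{ elsewhere in }\mathcal D,\qquad s\ \text{ outside }\mathcal D .\]
Each equation \eqref{eq:row} holds up to $O(r^{1/2-1/7})$, and the residual differs from $\Xi$ only on a small set. By \eqref{eq:res},
\begin{equation}\label{eq:E1}
\tn{UV^T-P_TY^1}=O(r^{-1/7}).
\end{equation}

\step{The spectral gap.} We use the IMS localization formula (see \cite{CFKS}). Let
\[\theta_1(v)=\tfrac\pi{2R}\min\{R,\operatorname{dist}(v,\mathcal B)\},\qquad\theta_3(v)=\tfrac\pi{2R}\min\{R,\operatorname{dist}(v,\mathcal D)\}.\]
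Put $\chi_1=\cos\theta_1$, $\chi_2=\sin\theta_1\cos\theta_3$, and $\chi_3=\sin\theta_3$, so that $\sum\chi_i^2=1$. The matrix $Y^1-\sum\chi_iY^1\chi_i$ has entries $\frac12Y^1_{vw}\sum_i(\chi_i(v)-\chi_i(w))^2$. It is supported on a small set, so its norm is $O(R^{-2})$ by Lemma \ref{lem:or}. We bound the Rayleigh quotient of $Y^1$ on each $\chi_i\psi$.
\begin{itemize}
\item For $\chi_1\psi$, apply Lemma \ref{lem:or} with $h_v=r^{-1/7}$ at exceptional vertices and $h_v=h$ elsewhere. The $O(1)$ exceptional neighbors of a vertex add $o(1)$ to its coefficient. An exceptional vertex has coefficient at most $\ell/h+o(1)$. The others are covered by \eqref{eq:slack}.
\item For $\chi_2\psi$, which vanishes on $\mathcal B$, take $h_v=\sqrt s$. The bound is $(2+1/k)\sqrt s+o(1)$.
\item On the support of $\chi_3$, we have $Y^1=Y^0$. Lemma \ref{lem:bulk} gives the bound $2\sqrt s+o(1)$, provided that $\chi_3\psi$ is orthogonal to the $r$ columns of $\binom UV$.
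\end{itemize}
All three bounds are below one, uniformly in $R$. For large $R$, the min-max principle gives $\sigma_{r+1}(Y^1)\le1-c$.

\step{Injectivity and exactness.} Let $H$ be a unit element of $T$ minimizing $\|P_{\Omega^*}H\|_F$. Apply Lemma \ref{lem:cor} to $E=P_T\bG/\sqrt n$, where $\bG$ is independent of everything else. We have $\tn E=O(1)$ with high probability. If $\|P_{\Omega^*}H\|_F\le n^{-3}$, the resulting matrix $Y$ shows that $|\langle E,H\rangle|\le n^{-2}$. This has probability $o(1)$, because $\langle E,H\rangle\sim N(0,1/n)$. So, with high probability, the least singular value of $P_{\Omega^*}$ on $T$ is at least $n^{-3}$.

Now apply Lemma \ref{lem:cor} to the residual in \eqref{eq:E1}, and remove the remaining error by least squares. Both corrections have norm $o(1)$. We obtain $Y$ supported on $\Omega^*$ with $P_TY=UV^T$ and $\sigma_{r+1}(Y)<1$. Lemma \ref{lem:cert} proves the first assertion of Theorem \ref{tm}.

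\subsection{Failure below the threshold}
By monotonicity and the continuity of $\Psi$, it suffices to treat two cases. In each, we show that with high probability there is no $Y$ supported on $\Omega$ with $\|Y\|\le1$ that satisfies \eqref{eq:row} up to $O(n^{-1/3})$. Suppose that $Y$ is such a matrix.

\step{Case 1: $5<\delta<6$.} Set $a_v=0$ when $v$ is not good. Summing over ordered adjacent pairs and using \eqref{eq:good}, we find
\[\Big(1-\frac2\delta\Big)\sum_{v,w}(Y-Y^0)_{vw}Y^0_{vw}=2\sum_va_v\cdot\sum_w(Y-Y^0)_{vw}x_w+o(n)=o(n).\]
Hence $\sum_{v,w}Y_{vw}Y^0_{vw}=2n(s+o(1))$.

Fix $R$. For all $v$ outside a small set, the ball of radius $R+1$ around $v$ consists of good vertices. For such $v$ and for $u$ within distance $R$, let $\psi^v(u)$ be the product of the weights $Y^0/\sqrt s$ along the path from $v$ to $u$. Let $\psi^v$ vanish elsewhere. By \eqref{eq:good}, $|\psi^v|^2=R+1+o(1)$. For a directed edge $u\to u'$, the sum of $\psi^v(u)^2$ over the roots $v$ behind it and within distance $R-1$ of $u$ is $R+o(1)$, except on a small set, where it is $O(R)$. Therefore
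\[2n(R+1+o(1))\ge\sum_v\langle\psi^v,Y\psi^v\rangle=\frac{2R}{\sqrt s}\sum_{u,u'}Y_{uu'}Y^0_{uu'}+o(n)=2n\big(2R\sqrt s+o(1)\big).\]
Since $2\sqrt s>1$, this is false for large $R$.

\step{Case 2: $\delta\ge6$ and $\gamma\Psi(\delta)<1$.} Choose $\ell>\ell_c(\delta)$ with $\gamma I(\delta,\ell)<1$. Let $z$ maximize \eqref{eq:I}, so that $(\delta z-1)((1+\ell)z^2-1)=1$. Put $m=\lfloor\delta zr\rfloor$ and $a=\ell z^2(\delta z-1)>1$. Stirling's formula gives
\begin{align*}
P(\deg v=m)&=e^{-rI_1+o(r)},&I_1&=\delta(1-z+z\log z),\\
P\big(\chi_r^2\ge ar,\ \chi_{m-r+1}^2\le ar/\ell\big)&=e^{-rI_2+o(r)},&2I_2&=a-1-\log a+(\delta z-1)(z^2-1-2\log z).
\end{align*}
The identity for $z$ implies $I_1+I_2=I(\delta,\ell)$.

Fix $R$ and $\zeta>0$. The row degrees are independent, so with high probability $ne^{-rI_1+o(r)}$ rows have degree $m$. By Markov's inequality, most of these have a ball of radius $R+1$ that is a tree whose other degrees are $(1+o(1))d$. We can retain a fraction $n^{-o(1)}$ of them whose balls are disjoint.

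Condition on $G$ and consider one such ball, with root $v$. The leverage of $v$ is $|x_v|^2/D^2$. Here, in a basis starting with $x_v/|x_v|$, the number $D$ is the distance from the first column of $X_v$ to the span of the other columns. The leverage is at least $\ell$ with probability at least $e^{-rI_2+o(r)}$. This event is independent of those other columns and of the deeper marks.

At a vertex $u$ of depth between $1$ and $R$, project \eqref{eq:row} orthogonally to the mark of its parent. Conditionally on the event at the root, the projected system is standard Gaussian in dimension $r-1$. Except with probability $e^{-cr}$, it forces
\[\sum_{w\text{ child of }u}Y_{uw}^2\ge a_0:=\frac1{\delta-1}-\zeta .\]
The errors $O(n^{-1/3})$ do not matter, because by \eqref{eq:smin} all least singular values involved exceed $n^{-1/4}$ except with probability $n^{-cr}$. The balls have independent marks, and $ne^{-r(I_1+I_2)}\ge n^c$. So, with high probability, one ball has all of these properties.

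The restriction of $(1+\zeta)I-Y$ to this ball is positive definite. Eliminate it from the leaves upward. The pivots $h_u=1+\zeta-\sum_{w\text{ child of }u}Y_{uw}^2/h_w$ must all be positive. At depth $j\ge1$ they are at most $\bar h_j$, where $\bar h_{R+1}=1+\zeta$ and $\bar h_j=1+\zeta-a_0/\bar h_{j+1}$. As $R\to\infty$ and then $\zeta\to0$, we have $\bar h_1\to\ell_c(\delta)$. The pivot at the root is at most $1+\zeta-(\ell-o(1))/\bar h_1$, which is negative for suitable $\zeta$ and $R$. This contradiction completes the proof of Theorem \ref{tm}. \qed

\end{document}
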